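# Optimization at one load and heavy-traffic optimality for re-entrant lines with a single bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Markovian re-entrant line with preemptive service and a single bottleneck, where the cost is the number of customers present. Solve the average cost optimality equation at any one arrival rate below capacity, and keep the resulting policy fixed. We prove that this policy is asymptotically optimal as the arrival rate increases to capacity.

For general Markovian multiclass networks with positive linear costs and proportionally increasing arrival rates, the fixed policy is within a logarithmic factor of optimal if there is a single bottleneck. Examples show that the first result fails for unequal costs, and that the second fails with two bottlenecks.

## 1. Introduction

An optimal scheduling policy is computed for given arrival rates. We ask how the same policy performs when demand grows. The model is a Markovian multiclass network with preemptive service and a linear cost $c$ with positive coefficients. The arrival rates are $\rho\nu$, where the vector $\nu$ is normalized so that $\rho$ is the load. At a *design load* $\rho_0\in(0,1)$ we solve the optimality equation by the vanishing discount method, obtaining a relative value function $h$ and a minimizing policy $w$. We then hold $w$ fixed and increase $\rho$.

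Meyn [Mey97] showed for re-entrant lines that an optimal policy has a stable and optimal fluid limit at the design load. He asked how this theory is connected with the one based on Brownian approximations. The first concerns large states at a fixed load, and the second concerns loads close to one. It is not evident that $w$ even remains stable at such loads, since non-idling policies can lose stability below capacity [LK91].

Let $\eta(\rho)$ be the optimal steady state cost at load $\rho$, and let $\pi$ be any invariant probability under $w$ at that load. We obtain the following results for every $\rho_0$, with constants depending on $\rho_0$, the network and $c$.

- **i:** For a re-entrant line with a single bottleneck and $c(x)=\sum_i x_i$,
$$\pi(c)/\eta(\rho)\to1\qquad\text{as }\rho\uparrow1,$$
at a polynomial rate. The scaled population has the exponential limit law predicted by the Brownian model (Theorem 6.1).
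- **ii:** For any network and cost as above, $\pi(c)=O((1-\rho)^{-3})$. With a single bottleneck, $\pi(c)/\eta(\rho)=O(\log(2/(1-\rho)))$ (Corollary 3.3).
- **iii:** For two queues in tandem with costs $(1,2)$, the ratio stays away from one if the second station is the only bottleneck. If both are bottlenecks, $\pi(c)$ is at least of order $(1-\rho)^{-2}$ (Theorem 7.1).

Earlier results with this flavor concern explicit policies. Back-pressure is stable at all feasible loads [TE92]. Heavy-traffic limits for priority rules in re-entrant lines are given in [BD01], and asymptotically optimal policies for a pooled bottleneck are constructed in [AK05, DL08]. Closest to our work are [Mey05] and [Mey09]. The former constructs a load-independent policy with logarithmic regret in three examples. The latter proves stability and logarithmic regret for policies that are myopic with respect to suitably perturbed value functions. Here the policy is the exact optimizer, whose form is unknown. In this respect the results resemble the gain margins that optimality gives a linear regulator [Kal64].

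A simple example suggests the method. For an M/M/1 queue with unit service rate and unit cost,
$$h(x+1)-h(x)=(x+1)/(1-\rho_0).$$
This slope is just small enough for $h$ to be a Lyapunov function at every $\rho<1$. We show that every network obeys the same upper bound to leading order, which gives (ii). Result (i) is sensitive to the constant term, so it requires a bound on the marginal cost of an arrival with an error that tends to zero.

Section 2 describes the model, and Section 3 proves (ii). Sections 4 and 5 develop the finer estimates for re-entrant lines, which are used in Section 6 to prove (i). The examples are in Section 7.

## 2. An MDP Network Model

There are $K$ buffers, and the state process $\Phi$ evolves in continuous time on $\mathsf X=\mathbb Z_+^K$. A customer in buffer $i$ is served by station $s(i)$ at rate $\mu_i$. It then moves to buffer $j$ with probability $P_{ij}$, or leaves with probability $P_{i0}$. The matrix $P=(P_{ij})_{i,j\ge1}$ has spectral radius less than one.

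Arrivals to buffer $i$ are Poisson with rate $\rho\nu_i\ge0$. Define $u$ by
$$\mu_iu_i=\nu_i+\sum_j\mu_ju_jP_{ji},\qquad U_\sigma=\sum_{s(i)=\sigma}u_i .$$
We assume that every $u_i>0$ and that $\max_\sigma U_\sigma=1$. A station with $U_\sigma=1$ is a *bottleneck*. A *re-entrant line* has arrivals only to buffer 1, and the route $1\to2\to\dots\to K\to\text{exit}$.

An action $a\in\mathcal A(x)$ is a set of nonempty buffers, with at most one at each station. Let $e^i$ be the unit vectors, $e^0=0$, and $\nabla_if(x)=f(x+e^i)-f(x)$. The generator is
$$L^\rho_af(x)=\rho\,\nu\cdot\nabla f(x)+\sum_{i\in a}\mu_i\sum_{j=0}^KP_{ij}\big[f(x-e^i+e^j)-f(x)\big].$$
The cost is $c(x)=\sum c_ix_i$, with all $c_i>0$. We write $|\cdot|$ for the $\ell_1$ norm and set
$$\gamma=1-\rho_0,\qquad N=N(x)=2+|x|,\qquad \ell=\log N .$$
The positive constants $C$ and $\kappa$ may change from line to line. They depend only on the network, $c$ and $\rho_0$.

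PROPOSITION 2.1. *There is a solution to the optimality equation*
$$\eta=c(x)+\min_{a\in\mathcal A(x)}L_a^{\rho_0}h(x),\qquad h(0)=0, \tag{2.1}$$
*with $0\le\nabla_ih\le CN$ and $h\ge\kappa|x|^2-C$. For a re-entrant line with $c(x)=|x|$, it also satisfies $\nabla_{i+1}h\le\nabla_ih$.*

PROOF. We use the vanishing discount method [Sen89]. Let $V_\alpha$ be the value function for discount rate $\alpha$. It has both monotonicity properties, as in [Mey97, Lemma 4.1]. The network that is ahead imitates the other, and idles when the other serves a customer that it does not have.

Starting from $x+e^i$, set the customers of $x$ aside and give each buffer $j$ the fixed fraction $u_j$ of its station. The remaining customers form a stable Jackson network, which empties with finite expected time and cost. Hence $\nabla_iV_\alpha\le CN$, and $\alpha V_\alpha(0)=\rho_0\nu\cdot\nabla V_\alpha(0)\le C$.

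Any limit point of $(V_\alpha-V_\alpha(0),\alpha V_\alpha(0))$ solves (2.1). Under a minimizing policy, $h(x)\ge\mathsf E_x\int_0^t(c-\eta)\,ds$. Taking $t=\kappa|x|$ gives the lower bound. □

Fix such an $h$, and let $w(x)$ be any minimizer in (2.1). We write $L^\rho=L^\rho_w$ and $L=L^{\rho_0}_w$, with corresponding expectations $\mathsf E^\rho_x$ and $\mathsf E_x$. Comparison policies may depend on the history and may split a station's effort, since the generator is linear in effort.

We use two standard facts.

- **F1:** If $\pi$ is invariant, $\pi(N)<\infty$, and $f$ has increments $O(N)$, then the drift of $f$ has mean zero under $\pi$. This follows by truncating $f$.
- **F2:** Suppose $f\ge0$ has bounded increments and drift at most $-\kappa$ outside a set $F$. For some $\theta,\theta'>0$, the hitting time of $F$ satisfies $\mathsf E_xe^{\theta'\tau_F}\le e^{\theta f(x)}$. If $F$ is finite, then also $\mathsf P_x\{\max_{t\le T}f\ge y\}\le(e^{\theta f(x)}+CT)e^{-\theta y}$. Both follow from the drift of $e^{\theta f}$, as in [Haj82].

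In particular, F1 and (2.1) show that $\eta=\eta(\rho_0)$, and that $w$ attains this cost.

## 3. Marginal Costs and Performance at Higher Loads

For $y\in\mathbb R^K$ define
$$r_i(y)=\mu_i\Big(y_i-\sum_{j\ge1}P_{ij}y_j\Big),\qquad S_\sigma(y)=\max_{s(i)=\sigma}r_i(y)^+,$$
$$H(y)=\sum_\sigma S_\sigma(y)-\rho_0\,\nu\cdot y.$$
The function $H$ is the Hamiltonian of the fluid model. Since $\nu\cdot y=\sum_iu_ir_i(y)$,
$$H(y)-\gamma\,\nu\cdot y=\sum_\sigma(1-U_\sigma)S_\sigma(y)+\sum_iu_i\big(S_{s(i)}(y)-r_i(y)\big)\ge0. \tag{3.1}$$
Let $\Delta(x)$ be the maximum of $|\nabla h(x')-\nabla h(x)|$ over the transitions $x\to x'$ that are possible under $w$.

LEMMA 3.1. *At every state,*

- **i:** $L\nabla_ih\ge-c_i$;
- **ii:** $H(\nabla h)\le c+C(1+\Delta)$.

PROOF. The action $w(x)$ is admissible at $x+e^i$. Comparing (2.1) at these two states gives (i).

For (ii), let $-d_\sigma$ be the contribution of station $\sigma$ to $Lh(x)$. Idling is allowed, so $d_\sigma\ge0$, and
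$$\eta-c(x)=\rho_0\nu\cdot\nabla h(x)-\sum_\sigma d_\sigma .$$
At $x+e^i$ use the action $w(x)$, except that station $s(i)$ serves buffer $i$. Then (2.1) gives
$$\eta-c(x)-c_i\le\rho_0\nu\cdot\nabla h(x)-\sum_{\sigma\ne s(i)}d_\sigma-r_i(\nabla h(x))+C\Delta(x).$$
Hence $S_\sigma(\nabla h)\le d_\sigma+C(1+\Delta)$ for each $\sigma$. Summing proves (ii). □

For a bottleneck $\sigma_*$, the *workload vector* $\xi\ge0$ is defined by $r_i(\xi)=\mathbb 1\{s(i)=\sigma_*\}$. It satisfies $\nu\cdot\xi=1$.

THEOREM 3.2. *Let $\mathcal E=\gamma\,\nu\cdot\nabla h-c$. Then*

- **i:** $\mathcal E\le CN^{2/3}$;
- **ii:** *if there is a single bottleneck, $\mathcal E\le C\log N$.*

PROOF. (i) By Lemma 3.1 (i), $L\sum_i(\nabla_ih)^2\ge\kappa\Delta^2-CN$. For $t\le N$, the average of $\mathsf E_x\Delta^2$ over $[0,t]$ is therefore at most $CN^2/t$. Lemma 3.1 and (3.1) give
$$\gamma\,\nu\cdot\nabla h(x)\le Ct+\frac1t\int_0^t\mathsf E_xH(\nabla h(\Phi(s)))\,ds\le c(x)+C\Big(1+t+\frac N{\sqrt t}\Big).$$
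Take $t=N^{2/3}$.

(ii) The map $y\mapsto r(y)$ is invertible, and $U_\sigma<1$ for $\sigma\ne\sigma_*$. Hence (3.1) implies
$$|y-S_{\sigma_*}(y)\xi|\le C\big(H(y)-\gamma\nu\cdot y\big).$$
Put $g=\nabla h-c\,\xi/\gamma$, so that $\mathcal E=\gamma\nu\cdot g$. With $y=\nabla h$, the display and Lemma 3.1 (ii) bound both $\mathcal E$ and $|g-(\nu\cdot g)\xi|$ by $C(1+\Delta+\mathcal E^-)$. Let $\Delta_g$ be the largest possible jump of $g$ under $w$. We obtain
$$|g|\le C_0(1+\Delta_g+\mathcal E^-),\qquad Lg_i\ge-C. \tag{3.2}$$

Set $g_0=0$, $\bar g=\max_{0\le i\le K}g_i$ and $\delta=1/(2C_0)$. Note that $L\bar g\ge-C$. For constants $A\ge1$ and $R\ge\max(1,4C_0,A(K+1)/\delta)$, define
$$s_i=R+\bar g-g_i,\qquad \Psi=\mathcal E+\delta\bar g-A\sum_{i=0}^K\log s_i .$$
With $q(x,x')$ the transition rates and $\psi(t)=t-1-\log t\ge0$,
$$L\Psi=L\mathcal E+\Big(\delta-\sum_i\frac A{s_i}\Big)L\bar g+\sum_i\frac A{s_i}Lg_i+A\sum_{x'}q(x,x')\sum_i\psi\Big(\frac{s_i(x')}{s_i(x)}\Big).$$
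The coefficients of $L\bar g$ and $Lg_i$ lie in $[0,\delta]$. So the first three terms are bounded below, independently of $A$ and $R$.

Let $\mathcal O$ be the set where $\mathcal E+\delta\bar g>0$ and $|g|\ge R$. On $\mathcal O$ we have $\mathcal E^-\le\delta|g|$, so (3.2) gives $\Delta_g\ge|g|/(4C_0)$. Also $g_i=s_0-s_i$ and $s_i\le3|g|$. Hence some possible transition changes some $s_i$ by a fixed fraction of its value, independent of $A$ and $R$. Choosing $A$ large, and then $R$, gives $L\Psi\ge1$ on $\mathcal O$. Outside $\mathcal O$ we have $\Psi\le CR$.

For $0<\alpha<1/\eta$, the function $\Psi-\alpha h$ attains its maximum, because $\Psi\le CN$. Its drift is positive on $\mathcal O$, so the maximum lies outside $\mathcal O$. Thus $\Psi\le CR+\alpha h$. Let $\alpha\downarrow0$ and use $s_i\le CN$. □

COROLLARY 3.3. *For every $\rho\in[\rho_0,1)$ the policy $w$ has an invariant probability. Every such probability $\pi$ satisfies $\pi(c)\le C(1-\rho)^{-3}$. With a single bottleneck,*
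$$\frac\kappa{1-\rho}\le\eta(\rho)\le\pi(c)\le\frac C{1-\rho}\log\frac2{1-\rho}.$$

PROOF. We have
$$L^\rho h=\eta-c+(\rho-\rho_0)\nu\cdot\nabla h\le-(1-\rho)c+\eta+\mathcal E^+.$$
Foster's criterion gives existence and $\pi(c)<\infty$. The upper bounds follow from F1, Theorem 3.2 and Jensen's inequality.

For the lower bound, let $W=\xi\cdot x$. Every action satisfies $L_a^\rho W^2\ge-2(1-\rho)W+\rho\sum_i\nu_i\xi_i^2$, and F1 applies. □

## 4. Re-entrant Lines and the Saturated Model

In Sections 4–6 the network is a re-entrant line with a single bottleneck, and $c(x)=|x|$. Let $\mathcal B$ be the set of buffers at the bottleneck, and let $k=\min\mathcal B$. Choose the time unit so that $\sum_{i\in\mathcal B}1/\mu_i=1$. The arrival rate is then $\rho$. Define
$$\xi_i=\sum_{j\in\mathcal B,\,j\ge i}\mu_j^{-1},\qquad\zeta_i=\sum_{j\in\mathcal B,\,j\ge i}\mu_j^{-2},\qquad v=\tfrac12(1+\zeta_1),$$
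$$W=\xi\cdot x,\qquad Z=|x|-W,\qquad Q=\tfrac12(W^2+\zeta\cdot x).$$
Since $\xi_i=1$ for $i\le k$, the function $Z$ depends only on the *downstream state* $z=(x_{k+1},\dots,x_K)$. It satisfies $|z|/\mu_k\le Z\le|z|$.

Let $I$ be the indicator that the bottleneck idles. For every action,
$$L^\rho_aW=-(1-\rho)+I,\qquad L^\rho_aQ=-(1-\rho)W+WI+\rho v. \tag{4.1}$$
As in [KK94, BPT94], any steady state with finite mean therefore satisfies
$$\pi(I)=1-\rho,\qquad(1-\rho)\pi(W)=\rho v+\pi(WI). \tag{4.2}$$
Our main task is to show that $\pi(WI)\to0$ under $w$.

We compare the network with a line that has an infinite supply of work, a model studied in [GLN⁺14]. Fix $j\le k$. In the *line saturated at $j$*, buffers $j$ and $k$ can always be served. The state is $y=(y_{j+1},\dots,y_K)$, where $y_k$ may be any integer if $j<k$. An action is *busy* if $I=0$.

LEMMA 4.1. *Let $y,y'$ be states of this line with $|y-y'|\le1$. A policy using only busy actions leads from $y$ to $y'$. The time taken and the number of transitions have exponential tails, uniformly in $y$ and $y'$.*

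PROOF. First ignore the restriction on serving empty buffers. The efforts $1/\mu_i$ give zero velocity and leave slack at every station except the bottleneck. Any small velocity determines the flow rates up to a common additive constant, which can be chosen to keep the bottleneck fully used. So the convex hull of the busy velocities contains a neighborhood of zero.

Let $V=\sum_{i>j}\psi_i(y_i-y_i')$. Here $\psi_i'$ equals $-\theta_i$ on $(-\infty,0]$, equals $1$ on $[A,\infty)$, and is linear in between, with
$$\theta_i=1\quad(i\le k),\qquad\theta_i=2(K+1-i)\mu_k/\min_l\mu_l\quad(i>k).$$
Write $V_i$ for the partial derivatives, with $V_j=V_{K+1}=0$. To first order, serving buffer $i$ decreases $V$ at rate $\mu_i(V_i-V_{i+1})$.

This rate is at least $-2\mu_k$ for $i=k$. It is at most $-2\mu_k$ for an empty buffer $i>k$, and at most zero for an empty buffer with $j<i<k$. So the best busy action can be taken to be admissible. For large $A$, the drift of $V$ is then at most $-\kappa+C/A<0$ outside the box $\{0\le y_i-y_i'\le A\text{ for all }i\}$.

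By F2 the time to reach this box has exponential tails. From the box, $y'$ is reached by moving the surplus customers out one at a time. This takes a bounded number of specified transitions, each possible under a busy action. If another transition intervenes, start again. The number of attempts has a geometric tail. □

LEMMA 4.2. *Consider the line saturated at $k$, whose state is $z$.*

- **i:** *There are $z_*\ge0$ and $G\ge0$ with*
$$Z+\min_{a\ \mathrm{busy}}L_aG=z_* . \tag{4.3}$$
*Under a minimizing policy, $\mathsf P_0\{\max_{t\le T}|z(t)|\ge y\}\le C(1+T)e^{-\kappa y}$.*
- **ii:** *For all large $B$ there is a function $G_B(z)\in[0,B^2]$ such that, for every action,*
$$L_aG_B+\min(Z,CB)+CB\,I\ge z_*-Ce^{-\kappa B}. \tag{4.4}$$

Arrivals and services before buffer $k$ do not change $z$. So (4.4) also holds in the original network, at any load.

PROOF. (i) Let $G^\alpha$ be the discounted value function for cost $Z$ and busy actions. Lemma 4.1 gives $|\nabla G^\alpha|\le C(1+Z)$, and hence $\alpha G^\alpha(0)\le C$. The function $G^\alpha$ tends to infinity with $z$. At its minimum, the dynamic programming equation gives $Z\le\alpha G^\alpha\le C$. So a subsequence of $G^\alpha-\min G^\alpha$ converges to a solution of (4.3).

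As in Proposition 2.1, $G\ge\kappa Z^2-C$. Thus $F=\sqrt{1+G}$ is comparable to $1+Z$, and its increments are bounded by a constant $C_1$. Under a minimizer its drift is at most $(z_*-Z)/(2F)$, so F2 applies.

(ii) Let $G_B=\psi(1+G)$, where $\psi(0)=0$ and $\psi'(t)=(1-e^{\theta(\sqrt t-B)})^+$, with $\theta\le1$. Put $\chi=\min(1,e^{\theta(F-B)})$. If $F\le B+C_1$ and $a$ is busy, Taylor's formula and (4.3) give
$$L_aG_B+Z-z_*\ge\chi\,(Z-z_*-C\theta F).$$
For small $\theta$ the last factor is negative only on a fixed finite set. So the right side is at least $-Ce^{-\theta B}$.

If $F>B+C_1$, then $L_aG_B=0$ and $\min(Z,CB)\ge z_*$. Finally, an idle action becomes busy when service of buffer $k$ is added, and this changes $L_aG_B$ by at most $CB$. □

## 5. Bounds on the Relative Value Function

Choose $\beta$ so that $\eta-\rho_0v/\gamma+\beta\gamma=z_*$, and set
$$b=h-Q/\gamma-\beta W,\qquad p=W/\gamma+\beta .$$
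Then $-C(1+W^2)\le b\le CN^2$. By (2.1) and (4.1),
$$L_a^{\rho_0}b\ge z_*-Z-pI,\qquad\text{with equality for }a=w(x). \tag{5.1}$$
For any policy at load $\rho_0$ and any bounded stopping time $\tau$, it follows that
$$b(x)\le\mathsf E\Big[\int_0^\tau(Z-z_*+pI)\,dt+b(\Phi(\tau))\Big]. \tag{5.2}$$

In the proofs below, $N$ and $\ell$ refer to the initial state, and we may assume that $N$ is large. An event is *negligible* if its probability is $O(N^{-r})$ for every $r$, uniformly in the initial state and the load. All time horizons are polynomial in $N$, and all functions have polynomial growth. By the Cauchy–Schwarz inequality, negligible events therefore contribute $O(N^{-r})$ to the expectations that occur.

LEMMA 5.1. *At every state, $b\ge-C\ell^4$.*

PROOF. Take $B=\ell^2$. By (4.4) and (5.1), there is $C'$ such that $L(b-G_B)\le Ce^{-\kappa B}$ wherever $W>C'B$. Let $\tau$ be the first time that $W\le C'B$. By F2 applied to $\sqrt{1+h}$, the event $\{\tau>N^2\}$ is negligible. At time $\tau$ we have $b-G_B\ge-CB^2$. Dynkin's formula at $\tau\wedge N^2$ gives the result. □

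The next lemma gives an upper bound when there is a safety stock in front of the bottleneck.

LEMMA 5.2. *If $x_k\ge\ell^2$, then $b(x)\le C(Z+\ell^2)^2$.*

PROOF. We may assume $Z\le\delta N$ for a small fixed $\delta$. Then $x_j\ge N/(2K)$ for some $j\le k$. We apply (5.2) to a policy with two phases.

*Phase 1.* Apply Lemma 4.1 to the line saturated at $j$, removing the downstream customers one at a time. Stop early if buffer $j$ or $k$ empties, or at time $N$.

Outside a negligible event, each removal takes at most $\ell^{3/2}$ transitions. The total time and total number of transitions are at most $C|z|+\ell^2$. For small $\delta$ there is then no early stop. The bottleneck never idles, the cost is at most $C(Z+\ell^2)^2$, and the phase ends with $z=0$, $x_k\ge\ell^2$ and $|x|\le2N$.

*Phase 2.* Restart the clock. Serve buffers $k,\dots,K$ according to a minimizer in (4.3), until the first time $\tau$ that buffer $k$ is empty. For each station $\sigma$ with a buffer before $k$, let
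$$U'_\sigma=\sum_{s(i)=\sigma,\ i>k}1/\mu_i .$$
Whenever this station is not needed downstream, it offers the fraction $1/(\mu_i(U_\sigma-U'_\sigma))$ of its effort to each of its buffers $i<k$.

Since $W$ has drift $-\gamma$, the event $\{\tau>N^2\}$ is negligible. By (4.3), $\mathsf E\int_0^{\tau\wedge N^2}(Z-z_*)\,dt\le G(0)$. It remains to show that $|\Phi(\tau)|\le C\ell^{3/2}$ outside a negligible event.

Represent arrivals and offered services as time changes of unit Poisson processes, and fix a small $\vartheta>0$. Outside a negligible event, the following hold:

- $|z|\le\ell^{3/2}$ throughout, by Lemma 4.2;
- on every subinterval of $[0,CN^2]$ of length $t$, each Poisson increment is within $\vartheta t+\ell^{3/2}$ of $t$.

Consider an interval of length $t$ before $\tau$. The numbers of completions at buffers $k,\dots,K$ differ by at most $C\ell^{3/2}$. The bottleneck is always busy, so each is within $C(\vartheta t+\ell^{3/2})$ of $t$. Up to an error of the same form, a buffer $i<k$ at station $\sigma$ is offered $t(1-U'_\sigma)/(U_\sigma-U'_\sigma)$ services.

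Since $U_\sigma<1$, for small $\vartheta$ there is a constant $r>1$ with two properties. Each buffer $i<k$ is offered at least $rt-C\ell^{3/2}$ services. Arrivals, and completions at buffer $k$, each number at most $rt+C\ell^{3/2}$.

If $k=1$ there is nothing more to prove. Otherwise let $D_i$ count departures from buffer $i$, and let $D_0$ count arrivals. Put $t_k=\tau$. Working backwards, let $t_i$ be the last time before $t_{i+1}$ that buffer $i$ is empty, or zero if there is no such time. Then
$$D_i(t_{i+1})\ge D_i(t_i)+r(t_{i+1}-t_i)-C\ell^{3/2}.$$
If there is such a time, then also $D_i(t_i)\ge\Phi_i(0)+D_{i-1}(t_i)-1$.

Suppose there is no such time for some $i$. Summing gives $D_{k-1}(\tau)\ge r\tau-C\ell^{3/2}$. Then $\Phi_k(\tau)\ge\ell^2-C\ell^{3/2}>0$, a contradiction. Summing over all $i<k$ therefore gives
$$D_{k-1}(\tau)\ge\sum_{i<k}\Phi_i(0)+D_0(\tau)-C\ell^{3/2}.$$
So at most $C\ell^{3/2}$ customers remain at time $\tau$. □

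We do not know that $w$ builds such a stock. However, a stock can be built slowly while the law of the rest of the network barely changes. Define
$$\iota^\rho(x)=\mathsf E_x^\rho\int_0^{\ell(x)^8}I\,dt .$$
It is important that $\rho$ in the next lemma need not be the design load.

LEMMA 5.3. *For every $\rho\in[\rho_0,1)$ and every integer $0\le M\le N$,*
$$b(x+Me^1)\le CN\iota^\rho(x)+C(Z+\ell^8)^2 .$$

PROOF. As before we may assume that $x_j\ge N/(2K)$ for some $j\le k$. If $j=k$, use Lemma 5.2. Otherwise put $t=\ell^8$ and $\alpha=\ell^{-5}$.

Simulate a virtual network from $x$ under $w$ at load $\rho$, with the service rates of all non-bottleneck stations multiplied by $1-\alpha$. The real network starts from $x+Me^1$ and has load $\rho_0$. It copies the virtual services at buffers $j,\dots,K$, with the same completions. The other virtual events are generated by auxiliary randomness. The unused effort $\alpha$ carries $\lceil2\ell^2\rceil$ spare customers from buffer $j$ to buffer $k$, one at a time. We stop early if the real buffer $j$ empties.

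The transfer has mean duration $O(\ell^7)$. Outside a negligible event, it is complete by time $t$, at most $Ct$ transitions occur, and there is no early stop. The real bottleneck idles exactly when the virtual one does. By (5.2) and Lemma 5.2,
$$b(x+Me^1)\le CN\,\widehat{\mathsf E}\int_0^tI\,ds+C(Z+t)^2,$$
where $\widehat{\mathsf E}$ refers to the slowed virtual network.

Let $n_t$ count its non-bottleneck completions, and let $\Lambda_t\le Ct$ be their integrated intensity without slowing. The likelihood ratio of the slowed law to the law under $\mathsf E_x^\rho$ is
$$(1-\alpha)^{n_t}e^{\alpha\Lambda_t}\le\exp\big(-\alpha[n_t-(1-\alpha)\Lambda_t]+C\alpha^2t\big).$$
Under the slowed law the bracket is a martingale with unit jumps and bounded intensity. By Bernstein's inequality, its modulus exceeds $1/\alpha$ with probability at most $2e^{-\kappa\ell^2}$. So the ratio is at most $e^2$ outside a negligible event. This gives $\widehat{\mathsf E}\int_0^tI\,ds\le e^2\iota^\rho(x)+C/N$. □

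We turn to the marginal cost $\nabla_1b=\nabla_1h-(W+v)/\gamma-\beta$.

LEMMA 5.4. *There is $\delta\in(0,1)$ such that*

- **i:** $\nabla_1b\le C(Z^2/N+\ell^8)$ *whenever* $Z\le N/2$;
- **ii:** $\gamma\nabla_1b\le(1-\delta)Z+C\ell^8$ *at every state.*

PROOF. Let $T=\nabla_1h(x)\le CN$. For $t\le T$, Lemma 3.1 (i) and Theorem 3.2 (ii) give
$$\gamma(T-t)\le\mathsf E_x|\Phi(t)|+C\ell.$$
Integrate over $[0,T]$ and use $\mathsf E_x\int_0^T|\Phi|\,dt\le h(x)+\eta T$. This gives $\gamma T^2/2\le h(x)+CT\ell$, so
$$\gamma\nabla_1h\le\sqrt{2\gamma h}+C\ell. \tag{5.3}$$

Lemma 5.3 with $M=0$ gives $2\gamma h\le W^2+C(Z^2+N\ell^8)$, which proves (i). For a small $\delta$ it also gives
$$\sqrt{2\gamma h}\le|x|-Z/2+C\ell^8\qquad\text{when }Z\le2\delta N.$$
If $Z>2\delta N$, move downstream customers back to buffer 1 until $Z$ lies in $[2\delta N-1,2\delta N]$. This does not decrease $h$. So in all cases $\sqrt{2\gamma h}\le|x|-\delta Z+C\ell^8$, and (5.3) gives (ii). □

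The key estimate is that the upper bound on $\nabla_1b$ tends to zero wherever $b$ is not too large.

PROPOSITION 5.5. *If $Z(x)\le N^{1/8}$ and $b(x)\le N^{1/8}$, then $\nabla_1b(x)\le CN^{-1/20}$.*

PROOF. Let $m=\lceil N^{1/8}\rceil$ and $T=m^3$. We use a random walk coupling of Ornstein's type [Lin92] for two networks at load $\rho_0$. The first has state $\Phi(t)$, starts from $x$, and follows $w$. The second has state $\Phi(t)+M(t)e^1$, with $M(0)=1$, and copies the services of the first.

Their arrivals are independent until the time $\tau$ at which $M$ reaches $0$ or $m$, and identical afterwards. Thus $M$ is a stopped symmetric random walk, with
$$\mathsf E\tau\le Cm,\qquad\mathsf P\{M(\tau)=m\}=1/m.$$

Put $\varphi(t)=b(\Phi(t)+M(t)e^1)-b(\Phi(t))$. By (5.1) its drift is at least $-MI/\gamma$. Hence
$$\nabla_1b(x)\le\frac m\gamma\,\mathsf E\int_0^TI\,dt+\frac1T\,\mathsf E\int_0^T\varphi(t)\,dt. \tag{5.4}$$
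Outside a negligible event there are at most $CT$ transitions by time $2T$. Then $Z\le CN^{3/8}$ and $p\ge\kappa N$ throughout, and Lemma 5.4 (i) gives
$$\varphi\le Cm\ell^8. \tag{5.5}$$

By (5.1) and Lemma 5.1, $\mathsf E\int_0^T(Z+pI)\,dt\le CT$. So the first term of (5.4) is at most $CmT/N$. By (5.5), times before $\tau$ contribute at most $Cm^2\ell^8/T$ to the second term.

After $\tau$, only the event $\mathcal S=\{\tau\le T,\ M(\tau)=m\}$ contributes. Again by (5.1) and Lemma 5.1,
$$\mathsf E[\mathbb 1_{\mathcal S}\,b(\Phi(\tau))]\le b(x)+z_*\mathsf E\tau+C\ell^4\le Cm .$$
Applying (5.1) from time $\tau$ onwards gives
$$\mathsf E\Big[\mathbb 1_{\mathcal S}\int_\tau^{2T}(Z+NI)\,dt\Big]\le C(T/m+m)\le CT/m. \tag{5.6}$$

Let $Y(t)=Z(\Phi(t))+N\iota^{\rho_0}(\Phi(t))+\ell^8$. The Markov property and (5.6) give
$$\mathsf E\Big[\mathbb 1_{\mathcal S}\int_\tau^TY\,dt\Big]\le C\ell^8T/m.$$
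Lemmas 5.1 and 5.3 give $\varphi\le CY^2$. Taking the geometric mean of this bound and (5.5) gives $\varphi\le C\sqrt m\,\ell^4Y$. Collecting terms,
$$\nabla_1b(x)\le C\Big(\frac{mT}N+\frac{m^2\ell^8}T+\frac{\ell^{12}}{\sqrt m}\Big)\le CN^{-1/20}.\qquad\square$$

## 6. Optimality in Heavy Traffic

THEOREM 6.1. *Consider a Markovian re-entrant line with a single bottleneck and cost $c(x)=|x|$. Let $w$ be any minimizer in (2.1) at any design load $\rho_0\in(0,1)$, with $h$ as in Proposition 2.1. For $\rho\in[\rho_0,1)$, let $\pi$ be any invariant probability under $w$ at load $\rho$. Then*

- **i:** *the steady state cost satisfies*
$$\rho v\le(1-\rho)\eta(\rho)\le(1-\rho)\pi(c)\le v+C(1-\rho)^{1/120};$$
- **ii:** *as $\rho\uparrow1$, the law of $(1-\rho)|x|$ under $\pi$ converges to the exponential law with mean $v$.*

PROOF. (i) The first two inequalities follow from (4.2) and the definition of $\eta(\rho)$. Put $\varepsilon=1-\rho$ and $\ell_\varepsilon=\log(1/\varepsilon)$. By Corollary 3.3 we may assume that $\varepsilon$ is small. The corollary also gives $\pi(N)\le C\ell_\varepsilon/\varepsilon$, and hence $\pi(\ell^{16})\le C\ell_\varepsilon^{16}$.

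Since $L^\rho b=Lb+(\rho-\rho_0)\nabla_1b$, equation (5.1) and F1 yield
$$\pi(WI)/\gamma+\beta\varepsilon+\pi(Z)=z_*+(\rho-\rho_0)\pi(\nabla_1b). \tag{6.1}$$
As $0\le\rho-\rho_0\le\gamma$, Lemma 5.4 (ii) implies
$$\pi(Z)\le C\ell_\varepsilon^8. \tag{6.2}$$

Small states are rare. Indeed, the function $-((B-W)^+)^2$ has drift at most $2BI-\rho\mathbb 1\{W\le B-1\}$. Therefore $\pi\{W\le B-1\}\le2B\varepsilon/\rho$.

Let $\vartheta=1/40$, and define
$$\mathcal G=\big\{\varepsilon^{-1/2}\le N\le\varepsilon^{-1-\vartheta},\quad Z\le\varepsilon^{-\vartheta},\quad\iota^\rho\le\varepsilon^{1-\vartheta}\big\}.$$
Stationarity and $\pi(I)=\varepsilon$ give $\pi(\iota^\rho\,\mathbb 1\{N\le\varepsilon^{-2}\})\le C\varepsilon\ell_\varepsilon^8$. The preceding bounds and Markov's inequality then give
$$\pi(\mathcal G^c)\le C\varepsilon^\vartheta\ell_\varepsilon^8 .$$

On $\mathcal G$, Lemma 5.3 at load $\rho$ gives $b\le C\varepsilon^{-2\vartheta}\le N^{1/8}$. Proposition 5.5 therefore gives $\nabla_1b\le C\varepsilon^\vartheta$ there. On $\mathcal G^c$ use Lemma 5.4 (ii), and bound the $\ell^8$ term by the Cauchy–Schwarz inequality. Then (6.1) becomes
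$$\pi(WI)/\gamma+\pi(Z\mathbb 1_{\mathcal G})\le z_*+C\varepsilon^{\vartheta/3}. \tag{6.3}$$

On the other hand, integrating (4.4) with $B=\ell_\varepsilon^2$ gives
$$z_*\le\pi(Z\mathbb 1_{\mathcal G})+CB\big(\pi(\mathcal G^c)+\varepsilon\big)+Ce^{-\kappa B}. \tag{6.4}$$
Adding (6.3) and (6.4) shows that $\pi(WI)\le C\varepsilon^{1/120}$. By (4.2),
$$\varepsilon\pi(c)=\rho v+\pi(WI)+\varepsilon\pi(Z),$$
and (6.2) completes the proof of (i).

(ii) We use exponential test functions, as in [BDM17]. Fix $\theta>0$, and let $f=e^{-\theta\varepsilon W}$ and $\bar m(x)=\sum_{i\in w(x)\cap\mathcal B}1/\mu_i$. Then
$$L^\rho f=f\big[\theta\varepsilon(\varepsilon-I)+\tfrac12\theta^2\varepsilon^2(\rho+\bar m)+O(\varepsilon^3)\big].$$
The function $R=\zeta\cdot x-\zeta_1W$ satisfies $|R|\le CZ$ and $L^\rho R=\zeta_1(1-I)-\bar m$. Applying F1 to $fR$ and using (6.2) gives $\pi(f\bar m)=\zeta_1\pi(f)+o(1)$.

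Also $|\pi(fI)-\varepsilon|\le\theta\varepsilon\pi(WI)=o(\varepsilon)$. So $\pi(L^\rho f)=0$ implies $\pi(f)\to1/(1+\theta v)$. Since $\varepsilon\pi(Z)\to0$, the result follows. □

## 7. Two Queues in Tandem

Equal costs were used in Lemma 5.2, where a stock in front of the bottleneck costs nothing extra. The following example shows that the hypotheses on costs and bottlenecks cannot simply be dropped.

THEOREM 7.1. *Consider two stations in tandem, with $\mu_1=\mu\ge1$, $\mu_2=1$ and $c(x)=x_1+2x_2$. Let $w$ be as in Section 2, and let $\pi$ be invariant under $w$ at load $\rho$.*

- **i:** *If $\mu>1$, then $\liminf_{\rho\uparrow1}\pi(c)/\eta(\rho)>1$.*
- **ii:** *If $\mu=1$, then $\pi(c)\ge\kappa(1-\rho)^{-2}$ for $\rho$ near one, while $\eta(\rho)\le3/(1-\rho)$.*

PROOF. At $x$ use the action $w(x+e^2)$, omitting service at buffer 2 if it is empty. Then (2.1) and $\nabla_2h\ge0$ give $c_2\le C\nabla_2h(x)$. So station 2 never idles when it has work.

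Let $I_1$ and $I$ indicate idleness at stations 1 and 2. For $x_2\ge1$ put $d(x)=h(x+e^1-e^2)-h(x)$. Letting both stations work at $x+e^1-e^2$ gives
$$Ld-\mu I_1d\ge1,\qquad x_2\ge2. \tag{7.1}$$
For $n\ge1$ let $f(x)=\phi(x_2)+A\rho_0^{\,2n-|x|}$, where
$$\phi(y)=An\mu^{-y}\quad(\mu>1),\qquad\phi(y)=\tfrac14\big((A\sqrt n-y)^+\big)^2\quad(\mu=1).$$
Direct calculation gives $Lf-\mu I_1f\le\frac12$ for $x_2\ge2$. For a large $A$ independent of $n$, we have $f\ge d$ when $x_2=1$. Also $d-f\to-\infty$ as $|x|\to\infty$. A positive maximum of $d-f$ would contradict (7.1), so $d\le f$.

Now take $n=|x|$ large. If $\phi(x_2-1)$ is below a small constant, then (7.1) and the bound $d\le f$ at the neighbors of $x$ force $d(x)<0$. So $w$ never enters $x$ by a service at station 1. Consequently the set
$$\{\mu^{x_2}\le C(1+x_1)\}\quad(\mu>1),\qquad\{x_2^2\le C(1+x_1)\}\quad(\mu=1) \tag{7.2}$$
is absorbing. It is reachable from every state, so it supports $\pi$. Put $\varepsilon=1-\rho$.

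(i) Here $W=|x|$ and $v=1$. Consider any steady state with finite mean in which station 2 is non-idling. Flow balance gives $\pi\{x_2=y\}\le\mu^y\varepsilon$, so $\pi((1+x_2)\mu^{-x_2})\to0$. The drift of $\mu^{-x_2}$ is $(\mu-1)(I_1-I)\mu^{-x_2}$. Applying F1 to $W\mu^{-x_2}$ gives
$$\pi(WI)=\pi(WI_1\mu^{-x_2})+o(1). \tag{7.3}$$
Under $w$ the right side stays away from zero, by (7.2) and $\pi(I_1)=1-\rho/\mu$. By (4.2), $\liminf\varepsilon\pi(c)>1$.

For comparison, let station 1 work exactly when $x_1>0$ and $x_2<B=\lceil\log^2(1/\varepsilon)\rceil$. This is a quasi-birth-death process whose saturated throughput is at least $1-\mu^{-B}>\rho$. It therefore has a steady state with finite mean. There (7.3) gives $\pi(WI)\le\mu^{-B}\pi(W)+o(1)$. By (4.2) its cost is $(1+o(1))/\varepsilon$.

(ii) For an integer $B$, the drift of $-((B-x_2)^+)^2$ is at most $2BI-\mathbb 1\{0<x_2<B\}$. So $\pi\{x_2<B\}\le(2B+1)\varepsilon$. Take $B=\lfloor1/(8\varepsilon)\rfloor$ and use (7.2). The non-idling policy has cost $3\rho/\varepsilon$. □

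## 8. Conclusions

For a Markovian re-entrant line with equal costs and a single bottleneck, the policy obtained at one load attains the Brownian lower bound in heavy traffic. Several questions remain open.

1. *Is the additive loss $\pi(c)-\eta(\rho)$ in Theorem 6.1 bounded?*
2. *Can the logarithm in Corollary 3.3 be removed?*
3. *With several bottlenecks, the worst growth exponent of $\pi(c)$ lies between two and three. What is its value?*
4. *How large must a truncated state space be for a computed policy to perform well up to a given load?*
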